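# Sharp Bounds for the Reduction Ratio in Counting $m\times n$ Contingency Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The counting scheme of Kijima and Matsui repeatedly subtracts $\lceil c/m\rceil$ from a column sum $c$ and from the largest of the $m$ row sums. They proved that each step keeps a fraction $\rho\ge 1/m$ of the tables. In this paper, we show that $\rho>c/(3c+m)$ for all margins. Thus $\rho>1/4$ whenever $c\ge m$, and the constant $1/4$ is best possible. We also find the exact worst case when any amount $t\le(c+1)/m$ is subtracted. The main tool is a new inequality for the number of tables: in each column of a uniformly random table, the probability that an entry is nonzero is a concave function of its row sum.

## 1 Introduction

Contingency tables are the nonnegative integer matrices with given row and column sums. Counting them is #P-complete [8], so one usually writes their number as a product of ratios and estimates each ratio by sampling. Dyer and Greenhill did this for two rows [7], and Kijima and Matsui gave a deterministic reduction for $m\times n$ tables [12]. Recent preprints announce an exact sampler and a fully polynomial randomized approximation scheme for arbitrary margins [14, 15].

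The ratio $\rho$ in the scheme of Kijima and Matsui has a simple meaning. Take a uniformly random table and a column with sum $c$. Then $\rho$ is the probability that the row with the largest sum receives at least the average share $c/m$ of that column. The main combinatorial result of [12] is $\rho\ge1/m$, which is attained when $c=1$.

In this paper, we ask how small $\rho$ can be for a given column sum. We show that the dependence on $m$ disappears once $c\ge m$: we have $\rho>1/4$, and no larger constant works. For every $m$ and $c$, we determine the worst case within a factor $\frac87\mathrm e^{1/m}$. We determine it exactly when $c\le m$, when $m$ divides $c$, and when $c/m$ has fractional part at least $5/8$. In these cases the worst column is uniformly distributed on all nonnegative integer vectors with sum $c$.

Such bounds are discrete relatives of Grünbaum's inequality [10], and of the bound $1/4$ for a binomial variable to reach its mean [9]. The closest general tools are the log-concavity properties of table counts [4, 5] and lower bounds for tails of discrete log-concave laws [1, 2]. They can be combined to give the constant $1/\mathrm e$ for integer thresholds $t\le c/m$, a range in which we find the exact value.

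At the threshold $\lceil c/m\rceil$, these tools cannot improve $1/m$ in general. Indeed, let $c=mq+1$ and take a random permutation of $(q+1,q,\dots,q)$. Its first entry is log-concave with mean $c/m$, but it reaches $q+1$ only with probability $1/m$. This law is also Schur-concave, so the majorization inequality for table counts [3, 12] does not exclude it either.

We exclude it by a second-order form of the majorization inequality, which involves three rows. Its closest predecessor comes from queueing theory. A theorem of Shanthikumar and Yao [16] implies that $h_{k-1}(\boldsymbol u)/h_k(\boldsymbol u)$ is concave in $k$ for each positive vector $\boldsymbol u$, where $h_k$ is the complete homogeneous symmetric polynomial. Our inequality says that, after denominators are cleared, this concavity holds coefficient by coefficient.

In Section 2, we describe the counting scheme. In Section 3, we prove the inequalities. In Section 4, we apply them to the error and bias of the estimator. Section 5 states what remains open.

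## 2 The counting scheme and its ratio

Let $\mathbb Z_+$ denote the nonnegative integers, $\boldsymbol e_i$ the $i$th unit vector, and $|\boldsymbol x|$ the sum of the entries of $\boldsymbol x$. For $m,n\ge2$, let $\boldsymbol r\in\mathbb Z_+^m$ and $\boldsymbol s\in\mathbb Z_+^n$ satisfy $|\boldsymbol r|=|\boldsymbol s|=N$. We write $\Sigma_{\boldsymbol r,\boldsymbol s}$ for the set of tables with row sums $\boldsymbol r$ and column sums $\boldsymbol s$, and $T(\boldsymbol r,\boldsymbol s)$ for their number. We put $T=0$ if a margin is negative.

Throughout, $X$ is uniform on $\Sigma_{\boldsymbol r,\boldsymbol s}$, the rows are numbered so that $r_1=\max_i r_i$, and
$$c\overset{\text{def.}}{=}s_n\ge1,\qquad \boldsymbol s^-\overset{\text{def.}}{=}(s_1,\dots,s_{n-1}).$$
Subtracting $t$ from the cell $(1,n)$ shows that
$$\Pr[X_{1n}\ge t]=\frac{T(\boldsymbol r-t\boldsymbol e_1,\ \boldsymbol s-t\boldsymbol e_n)}{T(\boldsymbol r,\boldsymbol s)}. \tag{1}$$
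A step of the scheme makes this change of margins with $t=\lceil c/m\rceil$. Its *ratio* is
$$\rho\overset{\text{def.}}{=}\Pr\left[X_{1n}\ge\lceil c/m\rceil\right].$$

We repeat the step, always with a currently largest row, and delete a column when its sum is zero. We stop when one column, and hence one table, remains. (The version in [12] also transposes, and stops at $2\times2$ tables.) If the steps have ratios $\rho_1,\dots,\rho_R$, then $T(\boldsymbol r,\boldsymbol s)=\prod_i\rho_i^{-1}$. At step $i$ we draw $M_i$ independent uniform tables and count the number $U_i$ that satisfy the event defining $\rho_i$. The estimator is
$$Z=\prod_{i=1}^R\frac{M_i+1}{U_i+1}.$$

Let $\Delta(m,c)=\{\boldsymbol x\in\mathbb Z_+^m\mid |\boldsymbol x|=c\}$. For $1\le t\le c$, the proportion of its points with $x_1\ge t$ is
$$B(m,c,t)\overset{\text{def.}}{=}\frac{\binom{c-t+m-1}{m-1}}{\binom{c+m-1}{m-1}}=\prod_{a=0}^{t-1}\frac{c-a}{c-a+m-1}=\prod_{l=1}^{m-1}\Big(1-\frac t{c+l}\Big). \tag{2}$$
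This value of (1) occurs for all $m$, $n$ and $c$. Take
$$r_1=\dots=r_m=c+n-2,\qquad \boldsymbol s=\big((m-1)(c+n-2),1,\dots,1,c\big). \tag{3}$$
Every filling of the last $n-1$ columns with the required sums extends to exactly one table. Hence the last column of $X$ is uniform on $\Delta(m,c)$.

## 3 Inequalities for the number of contingency tables

Our main result is the following.

**Theorem 1** *Let $t=\lceil c/m\rceil$ and $b=c-m(t-1)\in\{1,\dots,m\}$.*

*(a) We have $\rho>c/(3c+m)$. In particular $\rho>1/4$ for $c\ge m$, and $1/4$ cannot be replaced by a larger constant.*

*(b) We have $\rho\ge\kappa\,B(m,c,t)$, where*
$$\kappa=\begin{cases}1&\text{if } t=1 \text{ or } b(b+m-1)\ge m(m-1),\\ \mathrm e^{-1/m}&\text{if } t=2\text{ or } b\ge m/5,\\ \frac78\,\mathrm e^{-1/m}&\text{in all cases.}\end{cases}$$

The first case of (b) extends to other thresholds. We call a triple $(m,c,t)$ of positive integers *admissible* if $b=c-m(t-1)$ is positive and either $t=1$ or $b(b+m-1)\ge m(m-1)$. For $m\ge2$, this includes every $t\le(c+1)/m$, since then $b\ge m-1$.

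**Theorem 2** *If $(m,c,t)$ is admissible, then $\Pr[X_{1n}\ge t]\ge B(m,c,t)$. Equality holds for the margins (3).*

In the rest of this section, we prove Theorems 1 and 2. We begin with the three-row inequality.

**Theorem 3** *Let $\boldsymbol y\in\mathbb Z_+^m$, and let $\boldsymbol s'$ be a vector of column sums with $|\boldsymbol y|=|\boldsymbol s'|+1$. There is a nondecreasing concave function $\varphi$ on $[0,\infty)$ such that $\varphi(0)=0$ and*
$$T(\boldsymbol y-\boldsymbol e_i,\boldsymbol s')=\varphi(y_i)\qquad(i=1,\dots,m).$$

Taking $\boldsymbol y=\boldsymbol r$ and $\boldsymbol s'=\boldsymbol s-\boldsymbol e_j$, we see that along column $j$ the probability $\Pr[X_{ij}\ge1]$ is a nondecreasing concave function of $r_i$. The monotonicity is Lemma 3 of [12]. The concavity is the new part.

**Proof:** Put $a_i=T(\boldsymbol y-\boldsymbol e_i,\boldsymbol s')$. By symmetry, $y_i=y_j$ implies $a_i=a_j$. We may append a row with sum $0$. Its value is $0$, and the other values do not change. It suffices to show, for every numbering of the rows, that
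$$a_1\ge a_2\qquad\text{if } y_1>y_2, \tag{4}$$
$$(y_1-y_3)a_2\ge(y_2-y_3)a_1+(y_1-y_2)a_3\qquad\text{if } y_1>y_2>y_3. \tag{5}$$
We then obtain $\varphi$ by interpolating linearly and continuing as a constant beyond $\max_i y_i$.

Both inequalities are linear in the counts. By fixing the entries in all other rows, we may therefore assume $m=2$ in (4) and $m=3$ in (5).

Let $F=\prod_jh_{s'_j}(z_1,\dots,z_m)$, so that $T(\boldsymbol v,\boldsymbol s')$ is the coefficient of $z^{\boldsymbol v}$ in $F$. Let $V=\prod_{i<j}(z_i-z_j)$. By Pieri's rule, a product of polynomials $h_k$ is a nonnegative combination of Schur polynomials. Multiplication by $V$ turns the Schur polynomial of shape $\lambda$ into $\det(z_i^{\lambda_j+m-j})$ [13, Sections I.3 and I.5]. Hence:

($\ast$) If $H$ is a sum of products of polynomials $h_k$ and $y_1>\dots>y_m$, then the coefficient of $z^{\boldsymbol y}$ in $VH$ is nonnegative.

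For $m=2$ and $H=F$, this is (4).

For $m=3$, consider the derivation
$$D=z_1(z_2-z_3)\frac{\partial}{\partial z_1}+z_2(z_3-z_1)\frac{\partial}{\partial z_2}+z_3(z_1-z_2)\frac{\partial}{\partial z_3}.$$
It acts on monomials by $Dz^{\boldsymbol v}=\{(v_3-v_2)z_1+(v_1-v_3)z_2+(v_2-v_1)z_3\}z^{\boldsymbol v}$. So the coefficient of $z^{\boldsymbol y}$ in $DF$ is the left side of (5) minus the right side.

The elementary symmetric polynomials $\sigma_1,\sigma_2,\sigma_3$ satisfy
$$D\sigma_1=0,\qquad D\sigma_2=-V,\qquad D\sigma_3=0.$$
Applying $D$ to $\sum_kh_ku^k=(1-\sigma_1u+\sigma_2u^2-\sigma_3u^3)^{-1}$ gives
$$Dh_k=V\sum_{i+j=k-2}h_ih_j.$$
By the product rule, $DF=VH$ with $H$ as in ($\ast$). This proves (5). $\square$

Next, we study the last column of $X$. We call $w:\Delta(m,c)\to[0,\infty)$ *tilted* if
$$w(\boldsymbol x+d(\boldsymbol e_1-\boldsymbol e_j))\ge w(\boldsymbol x)\qquad\text{for all } j\ge2 \text{ and integers } 1\le d\le x_j-x_1.$$
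Such a change of $\boldsymbol x$ is called a *move*. For a set $A$, we write $w(A)=\sum_{\boldsymbol x\in A}w(\boldsymbol x)$. The next lemma is in the spirit of the comparisons for Schur-convex functions in [6], but it needs no symmetry.

**Lemma 4** *If $w$ is tilted and $(m,c,t)$ is admissible, then*
$$w(\{x_1\ge t\})\ge B(m,c,t)\,w(\Delta(m,c)).$$

**Proof:** The case $m=1$ is trivial. Let $m\ge2$ and use induction on $t$.

Each point with $x_1=0$ has $c$ moves. Each point with $x_1\ge1$ is reached by exactly $m-1$ of these moves. Thus $c\,w(\{x_1=0\})\le(m-1)\,w(\{x_1\ge1\})$, which is the claim for $t=1$.

Now let $t\ge2$, and put $p=B(m,c,t)$ and $b=c-m(t-1)$. Note that $c>m$ and $c-t\ge m-1$. Among the points with exactly $i$ positive entries, let $A_i$ consist of those with $x_1\ge1$, and $O_i$ of those with $x_1=0$. Then $O_0=O_m=\emptyset$ and
$$|A_i|=\binom{m-1}{i-1}\binom{c-1}{i-1},\qquad |O_i|=\binom{m-1}{i}\binom{c-1}{i-1}.$$
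Let $\pi_i$ and $\omega_i$ be the averages of $w$ on $A_i$ and $O_i$.

1. We first show that
$$\omega_i\le\pi_i,\qquad \omega_i\le\pi_{i+1}\qquad(1\le i<m). \tag{6}$$
The moves with $d=x_j$ lead from $O_i$ to $A_i$. There are $i$ of them out of each point of $O_i$, and $m-i$ into each point of $A_i$. The moves with $d<x_j$ lead from $O_i$ to $A_{i+1}$. There are $c-i$ out of each point and $i$ into each point. Averaging over each family of moves gives (6).

2. Fix a set $I\ni1$ of $i$ coordinates. Subtracting $1$ from these coordinates identifies the points with support $I$ with $\Delta(i,c-i)$, and the restriction of $w$ is tilted. The triple $(i,c-i,t-1)$ has parameter $b'=c-i(t-1)\ge b$. It is admissible, because the condition $b(b+m-1)\ge m(m-1)$ reads $b^2\ge(m-1)(m-b)$, and this persists when $b$ increases or $m$ decreases. By induction,
$$w(A_i\cap\{x_1\ge t\})\ge g_i|A_i|\pi_i,\qquad g_i\overset{\text{def.}}{=}B(i,c-i,t-1)=\frac{\binom{c-t}{i-1}}{\binom{c-1}{i-1}}. \tag{7}$$
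For constant $w$ this is an equality, so $\sum_ig_i|A_i|=p\,|\Delta(m,c)|$.

3. We show that $g_m\ge p$. For $0\le u\le1$, put
$$\psi(u)=\sum_{l=1}^{m-1}\ln\Big(1-\frac1{m+(l+b-m)u}\Big).$$
Each denominator is at least $2$, and $\ln(1-1/v)$ is concave for $v>1$. So $\psi$ is concave. By (2), $\psi(1/\tau)=\ln B(m,m(\tau-1)+b,\tau)$ for positive integers $\tau$. Thus $\psi(1)\ge\psi(1/2)$ means
$$\frac b{m+b-1}\ge\frac{(m+b)(m+b-1)}{(2m+b-1)(2m+b-2)}.$$
After denominators are cleared, the difference of the two sides is $(m-1)\{b(b+m-1)-m(m-1)\}\ge0$. By concavity, $\psi$ is nondecreasing on $[0,1/2]$. Therefore $\psi(1/(t-1))\ge\psi(1/t)$, both for $t=2$ and for $t\ge3$. This is $g_m\ge p$.

4. For $0\le i\le m$, define
$$\alpha_i=\sum_{l=i+1}^m\big\{g_l|A_l|-p(|A_l|+|O_l|)\big\},\qquad \beta_i=\sum_{l=i+1}^m\big\{p(|A_l|+|O_{l-1}|)-g_l|A_l|\big\}.$$
By step 2, $\alpha_0=\beta_0=0$. We claim that $\alpha_i,\beta_i\ge0$. It suffices to show that, in each of the sums $\alpha_0$ and $\beta_0$, all negative terms precede all nonnegative terms.

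   The $l$th term of $\alpha_0$ has the sign of $lg_l/m-p$. The ratio
$$\frac{(l+1)g_{l+1}}{lg_l}=\frac{(l+1)(c-t-l+1)}{l(c-l)}$$
is at least $1$ exactly when $(l+1)t\le c+1$. So the sequence $lg_l/m$ is unimodal. Its last term is $g_m\ge p$, which gives the required sign pattern.

   Since $|A_l|+|O_{l-1}|=\binom{m-1}{l-1}\binom c{l-1}$, the $l$th term of $\beta_0$ has the sign of $p-\binom{c-t}{l-1}/\binom c{l-1}$. This expression increases with $l$, and the claim follows.

Finally, $\alpha_i+\beta_i=p|O_i|$ and $\alpha_{i-1}+\beta_i=(g_i-p)|A_i|$. Using (7), $\alpha_0=\beta_m=0$ and (6), we obtain
$$\begin{aligned}w(\{x_1\ge t\})-p\,w(\Delta(m,c))&\ge\sum_{i=1}^m(g_i-p)|A_i|\pi_i-\sum_{i=1}^{m-1}p|O_i|\omega_i\\&=\sum_{i=1}^{m-1}\{\alpha_i(\pi_{i+1}-\omega_i)+\beta_i(\pi_i-\omega_i)\}\ \ge0.\qquad\square\end{aligned}$$

**Proof of Theorem 2:** The law of the last column of $X$ is proportional to
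$$w(\boldsymbol x)=T(\boldsymbol r-\boldsymbol x,\boldsymbol s^-). \tag{8}$$
By (4) and symmetry, $T$ does not decrease when two row sums are brought closer together with their total fixed. Suppose that $w(\boldsymbol x)>0$ and $1\le d\le x_j-x_1$. Then $\boldsymbol y=\boldsymbol r-\boldsymbol x$ is nonnegative, and $y_1-y_j\ge d$ because $r_1\ge r_j$. The move replaces $(y_1,y_j)$ by the nonnegative pair $(y_1-d,y_j+d)$, whose entries are no further apart. So $w$ is tilted, and Lemma 4 applies. $\square$

For the remaining cases, we use three properties of the single entry $X_{1n}$. From now on, let $c>m$ and
$$\mu=\frac cm,\qquad t=\lceil\mu\rceil\ge2,\qquad \theta=\mu-t+1=\frac bm,\qquad \gamma=1+\frac1\mu.$$
We write $f(a)=\Pr[X_{1n}=a]$ and $S(a)=\Pr[X_{1n}\ge a]$, so that $\rho=S(t)$.

**Lemma 5** *The following inequalities hold.*

*(i) $\mathrm E[X_{1n}]\ge\mu$.*

*(ii) $S(a)^2\ge S(a-1)S(a+1)$ for $a\ge1$.*

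*(iii) $f(a)\le\gamma f(a+1)$ for $0\le a\le t-1$.*

**Proof:** Let $w$ be the weight (8).

(i) If $x_j>x_1$, then exchanging $x_1$ and $x_j$ is a move. Pairing points by this exchange, as in Lemma 4 of [12], gives $\mathrm E[X_{1n}]\ge\mathrm E[X_{jn}]$. The $m$ expectations sum to $c$.

(ii) A homogeneous polynomial $\sum a_{\boldsymbol v}z^{\boldsymbol v}$ is called *denormalized Lorentzian* if $\sum a_{\boldsymbol v}z^{\boldsymbol v}/\boldsymbol v!$ is Lorentzian in the sense of [4]. This class contains $h_k$, whose normalization is $(\sum_i z_i)^k/k!$. It is closed under products and under taking the coefficient of a power of one variable. Its bivariate members have log-concave coefficients. For these facts see [4] and [5, Propositions 4.2 and 4.6, Lemma 4.7].

Take the coefficient of $z_2^{r_2}\cdots z_m^{r_m}$ in
$$h_c(z_0,z_1,\dots,z_m)\prod_{j<n}h_{s_j}(z_1,\dots,z_m).$$
It equals $\sum_aT(\boldsymbol r-a\boldsymbol e_1,\boldsymbol s-a\boldsymbol e_n)z_0^az_1^{r_1-a}$. So (ii) follows from (1).

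(iii) Since $a\le t-1$, we have $ma\le c-1$. Let $\boldsymbol x\in\Delta(m,c-1)$ satisfy $x_1=a$. The numbers $v_j=(x_j+1)/(c-a+m-2)$, $j\ge2$, sum to $1$. By Chebyshev's sum inequality,
$$\sum_{j\ge2}v_jx_j\ge\frac{c-1-a}{m-1}\ge a.$$
Hence $\boldsymbol y=\boldsymbol r-\boldsymbol x$ satisfies $\sum_{j\ge2}v_jy_j\le r_1-a=y_1$. If $\boldsymbol y$ is nonnegative, Theorem 3 with $\boldsymbol s'=\boldsymbol s^-$ and Jensen's inequality give
$$w(\boldsymbol x+\boldsymbol e_1)\ge\sum_{j\ge2}v_j\,w(\boldsymbol x+\boldsymbol e_j).$$
If $\boldsymbol y$ has a negative entry, both sides are zero.

Multiply by $c-a+m-2$ and sum over $\boldsymbol x$. On the right, each $\boldsymbol x'\in\Delta(m,c)$ with $x'_1=a$ receives the coefficient $\sum_{j\ge2}x'_j=c-a$. Thus
$$(c-a+m-2)f(a+1)\ge(c-a)f(a).$$
Since $c-a>c(m-1)/m$, we have $(m-2)/(c-a)<1/\mu$, and (iii) follows. $\square$

For $0\le p<1$, we define
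$$K(p)\overset{\text{def.}}{=}\frac{\gamma(1+\gamma)p^2}{1-p}-\frac{\gamma(1-p)}{1+\gamma}=\frac{\gamma}{1+\gamma}\cdot\frac{1+\gamma p}{1-p}\cdot\big((2+\gamma)p-1\big). \tag{9}$$
The first expression shows that $K$ is convex and strictly increasing.

**Lemma 6** *Either $\rho\ge\gamma^{-t}$, or $K(\rho)\ge\theta$.*

**Proof:** We may assume $\rho<1$. Then $f(t)>0$ by Lemma 5 (iii). Put
$$\ell=\frac{1-\rho}{f(t)},\qquad Q=\sum_{j=1}^t(j-1)f(t-j).$$
Lemma 5 (ii) gives $S(t+j)\le\rho(1-f(t)/\rho)^j$ for $j\ge0$. With Lemma 5 (i), this yields
$$\theta\le\mathrm E[X_{1n}]-(t-1)=\sum_{a\ge t}S(a)-Q\le\frac{\rho^2\ell}{1-\rho}-Q. \tag{10}$$

1. Case $\ell\le\gamma+\gamma^2$. We have $Q\ge1-\rho-f(t-1)\ge(1-\rho)(1-\gamma/\ell)$. So
$$\theta\le\frac{\rho^2\ell}{1-\rho}-(1-\rho)\Big(1-\frac\gamma\ell\Big).$$
For fixed $\rho$, the right side is convex in $\ell$, and $(1-\rho)/\rho\le\ell\le\gamma+\gamma^2$. Its values at the two endpoints are $(2+\gamma)\rho-1$ and $K(\rho)$, so one of these is at least $\theta$.

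   If the first is, then $\rho>1/(2+\gamma)$. The product of the first two factors in the last expression of (9), at $p=\rho$, is then at least $2\gamma/(1+\gamma)>1$. In both situations $K(\rho)\ge\theta$.

2. Case $\ell>\gamma+\gamma^2$. By Lemma 5 (iii), $\gamma^{-j}f(t-j)/f(t)$ is nonincreasing in $j=0,\dots,t$. It therefore equals $\Pr[J\ge j]$ for a random variable $J\in\{0,\dots,t\}$. Summing the series gives
$$\sum_{j=1}^J\gamma^j=(\mu+1)(\gamma^J-1),\qquad\sum_{j=1}^J(j-1)\gamma^j=G(\gamma^J),$$
where $G(z)=(\mu+1)\{z\log_\gamma z-(\mu+1)(z-1)\}$ is convex.

   Put $z=\mathrm E[\gamma^J]$. Then $\ell=(\mu+1)(z-1)$, and $\gamma^2\le z\le\gamma^t$. Jensen's inequality gives $Q=f(t)\,\mathrm E[G(\gamma^J)]\ge f(t)G(z)$. By (10),
$$\theta\le\Psi(z)\overset{\text{def.}}{=}\frac{\rho^2(\mu+1)(z-1)}{1-\rho}-(1-\rho)\Big(\frac{z\log_\gamma z}{z-1}-\mu-1\Big).$$
The function
$$\frac{z\ln z}{z-1}=\int_0^1\frac{z}{1-u+uz}\,du$$
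is concave, since each integrand is. So $\Psi$ is convex, and either $\Psi(\gamma^2)\ge\theta$ or $\Psi(\gamma^t)\ge\theta$.

   The first value is $K(\rho)$. The second is strictly increasing in $\rho$, because $G(\gamma^t)\ge0$. At $\rho=\gamma^{-t}$ it equals $\mu+1-t=\theta$. Thus $\Psi(\gamma^t)\ge\theta$ implies $\rho\ge\gamma^{-t}$. $\square$

We can now prove the main result.

**Proof of Theorem 1:** The case $\kappa=1$ of (b) is Theorem 2. For $t=1$ it gives $\rho\ge c/(c+m-1)>c/(3c+m)$. So let $t\ge2$.

(a) We must show that $\rho>1/(2+\gamma)$. If $K(\rho)\ge\theta>0$, this follows from (9). Otherwise $\rho\ge\gamma^{-t}$ by Lemma 6, and it suffices to show that $\gamma^t-\gamma<2$.

Put $q=t-1$. The function $\gamma^t-\gamma$ is strictly increasing for $\gamma\ge1$, and $\gamma<1+1/q$. So we only need
$$(1+1/q)^{q+1}\le3+1/q.$$
This is checked directly for $q\le4$. For $q\ge5$, the left side is at most $(6/5)^6<3$.

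For the margins (3) with $c=m+1$, we have $\rho=B(m,m+1,2)=(m+1)/(4m-2)$. This tends to $1/4$, so the constant is best possible.

(b) By (2) and $mt\le c+m-1$,
$$B(m,c,t)\le\Big(\frac c{c+m-1}\Big)^t=\gamma^{-t}\Big(1+\frac1{c+m-1}\Big)^t\le\mathrm e^{1/m}\gamma^{-t}. \tag{11}$$
If $K(\gamma^{-t})\le\theta$, both alternatives of Lemma 6 give $\rho\ge\gamma^{-t}$, and we may take $\kappa=\mathrm e^{-1/m}$. For $t=2$, substitution gives $K(\gamma^{-2})=\mu-1=\theta$.

Let $t\ge3$, so that $1<\gamma<3/2$. If $\theta\ge5/8$, then $b(b+m)\ge m^2$ and $b\le m$, so the case $\kappa=1$ applies. For $\theta\le5/8$, put $p(u)=\mathrm e^{-1}\gamma^{u-1/2}$. The standard inequality $(1+1/\mu)^{\mu+1/2}\ge\mathrm e$ gives $\gamma^{-t}\le p(\theta)$.

The functions $\gamma\,p(1/5)$, $(2+\gamma)p(1/5)$ and $p(5/8)$ increase with $\gamma\ge1$. At $\gamma=3/2$ they are less than $0.489$, $1.141$ and $0.39$, respectively. Also $p(1/5)\le1/\mathrm e$. Hence (9) gives
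$$K(p(\tfrac15))\le0.6\cdot\frac{1.489}{0.632}\cdot0.141<\frac15,\qquad K(p(\tfrac58))\le0.6\cdot\frac{1.585}{0.61}\cdot0.365<\frac58.$$
Since $K(p(u))$ is convex in $u$, we have $K(p(u))\le u$ on $[1/5,5/8]$. Thus $K(\gamma^{-t})\le\theta$ when $1/5\le\theta\le5/8$.

Finally, if $\theta<1/5$, then $(2+\gamma)\gamma^{-t}\le(2+\gamma)p(1/5)<8/7$. Part (a) gives $\rho>\frac78\gamma^{-t}$, and (11) completes the proof. $\square$

## 4 Error and bias of the estimator

In this section, we assume exact uniform samples, drawn independently at all steps. Let $c_i$ be the column sum reduced at step $i$, and let $0<\varepsilon<1$. We set
$$p_i=\frac{c_i}{3c_i+m},\qquad\Lambda=\sum_{i=1}^Rp_i^{-1/2},\qquad M_i=\left\lceil16\,\varepsilon^{-2}\Lambda\,p_i^{-1/2}\right\rceil.$$
These numbers depend only on the input, so the steps can still be run in parallel. The proof below combines the usual second moment argument [11] with the expectation computed in [12].

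**Theorem 7** *Write $T=T(\boldsymbol r,\boldsymbol s)$. The estimator $Z$ satisfies*
$$\Pr\big[\,|Z-T|\le\varepsilon T\,\big]\ge\frac34,\qquad 0\le1-\frac{\mathrm E[Z]}T\le\mathrm e^{-16/\varepsilon^2}.$$
*The total number of samples is at most $17\Lambda^2\varepsilon^{-2}$, and*
$$\Lambda\le mn\Big(5+2\ln\Big(1+\frac N{mn}\Big)\Big).$$

**Proof:** Put $\eta=\varepsilon^2/16$, $u_i=\rho_iM_i$ and $W_i=\rho_i(M_i+1)/(U_i+1)$. The $W_i$ are independent, and $Z/T=\prod_iW_i$. By Theorem 1, $\rho_i>p_i$, so $\sum_i1/u_i\le\eta$.

Summation against the binomial law gives
$$\mathrm E[W_i]=1-(1-\rho_i)^{M_i+1},\qquad \mathrm E\Big[\prod_{l=1}^j\frac{M_i+l}{U_i+l}\Big]\le\rho_i^{-j}.$$
Since $u_i\ge1/\eta$ and $u\mathrm e^{-u}$ decreases for $u\ge1$,
$$0\le1-\frac{\mathrm E[Z]}T\le\sum_i\mathrm e^{-u_i}\le\frac{\mathrm e^{-1/\eta}}\eta\sum_i\frac1{u_i}\le\mathrm e^{-1/\eta}.$$

The inequality
$$\frac1{(U+1)^2}\le\frac1{(U+1)(U+2)}+\frac3{(U+1)(U+2)(U+3)}$$
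gives $\mathrm E[W_i^2]\le1+3/u_i$. As $\eta<1/16$, we obtain
$$\mathrm E[(Z/T-1)^2]\le\mathrm e^{3\eta}-1+2\mathrm e^{-1/\eta}\le4\eta=\varepsilon^2/4.$$
Markov's inequality gives the error bound.

The number of samples is at most $16\Lambda^2\varepsilon^{-2}+R$, and $R\le\Lambda^2$. To bound $\Lambda$, consider column $j$. Each step multiplies its sum by at most $1-1/m$. So at most $1+m\ln(1+s_j/m)$ steps have $c_i>m$, and each contributes at most $2$ to $\Lambda$. Its other steps contribute at most $\sum_{c=1}^m2\sqrt{m/c}\le4m$. Summing over $j$ and using the concavity of the logarithm completes the proof. $\square$

When every column sum is at least $m$, each reduced column has at least $m-1$ steps with $c_i\le m$. Then $\Lambda\le8R$, so $O(R^2\varepsilon^{-2})$ samples suffice. The analysis in [12] uses on the order of $mR^3\varepsilon^{-2}\ln R$ samples for constant confidence. The saving of $R\ln R$ comes from the second moment argument, and the saving of $m$ comes from Theorem 1. This comparison concerns the present scheme only.

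## 5 Conclusion and future work

We showed that the largest row of a uniformly random contingency table receives at least the average share of a column with probability greater than $1/4$, provided that this share is at least one. The constant is optimal. The proof rests on the concavity in Theorem 3, which strengthens the majorization inequality for the number of tables.

We have not determined the exact worst case of $\rho$ when $c>m$ and $b(b+m-1)<m(m-1)$. There, Theorem 1 and the margins (3) leave a factor of at most $\frac87\mathrm e^{1/m}$. We conjecture that
$$\rho\ge B(m,c,\lceil c/m\rceil)$$
for all margins.

A proof would have to account for a second family of nearly extremal margins. Let all row sums equal $t\ge m-1$, and take $m-1$ columns with sum $1$ and a last column with sum $c=m(t-1)+1$. Then $\rho=(1-1/m)^{m-1}$, which is the limit of $B(m,c,t)$ as $t\to\infty$, although the last column is far from uniform.

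## References

1. J. Ai, V. Karagiannis, O. Kuželka, and C. Pelekis, "On the probability that a discrete IFR random variable exceeds its mean," arXiv:2610.24726 (2026).
2. A. Alqasem, H. Aravinda, A. Marsiglietti, and J. Melbourne, "On a conjecture of Feige for discrete log-concave distributions," arXiv:2208.12702 (2022).
3. A. Barvinok, "Brunn–Minkowski inequalities for contingency tables and integer flows," *Advances in Mathematics*, 211 (2007), pp. 105–122.
4. P. Brändén and J. Huh, "Lorentzian polynomials," *Annals of Mathematics*, 192 (2020), pp. 821–891.
5. P. Brändén, J. Leake, and I. Pak, "Lower bounds for contingency tables via Lorentzian polynomials," arXiv:2008.05907, version of February 2021.
6. A. Cohen and H. B. Sackrowitz, "Unbiasedness of tests for homogeneity," *Annals of Statistics*, 15 (1987), pp. 805–816.
7. M. Dyer and C. Greenhill, "Polynomial-time counting and sampling of two-rowed contingency tables," *Theoretical Computer Science*, 246 (2000), pp. 265–278.
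8. M. Dyer, R. Kannan, and J. Mount, "Sampling contingency tables," *Random Structures and Algorithms*, 10 (1997), pp. 487–506.
9. S. Greenberg and M. Mohri, "Tight lower bound on the probability of a binomial exceeding its expectation," *Statistics and Probability Letters*, 86 (2014), pp. 91–98.
10. B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific Journal of Mathematics*, 10 (1960), pp. 1257–1261.
11. M. Jerrum and A. Sinclair, "The Markov chain Monte Carlo method: an approach to approximate counting and integration," in *Approximation Algorithms for NP-hard Problems* (D. Hochbaum, ed.), PWS, 1996, pp. 482–520.
12. S. Kijima and T. Matsui, "Approximate counting scheme for $m\times n$ contingency tables," *Tech. rep.* METR 2003-01, University of Tokyo, 2003.
13. I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed., Oxford University Press, 1995.
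14. OpenAI, "Exact uniform sampling of contingency tables with arbitrary margins," preprint, github.com/openai/math, 2026.
15. OpenAI, "An FPRAS for cell-bounded contingency tables," preprint, github.com/openai/math, 2026.
16. J. G. Shanthikumar and D. D. Yao, "Second-order properties of the throughput of a closed queueing network," *Mathematics of Operations Research*, 13 (1988), pp. 524–534.
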